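# A short proof of the efficiency of target bridge sampling for infinite horizon Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the probability that a Gaussian sequence with negative mean ever exceeds a high level $b$. The standard deviation and the drift are regularly varying with indices $0<H_\sigma<H_\mu$, and the correlations are arbitrary. Blanchet and Li proved that their Target Bridge Sampler (TBS) estimates this probability without bias and with polynomially bounded relative error, and that its acceptance ratio is $o(b^{1/H_\mu+\xi})$ for every $\xi>0$. We give a short proof of their theorem. It rests on the fact that a power of $x$ times the Gaussian tail is eventually decreasing, which bounds the whole infinite horizon by one convergent series. It needs no time truncation, no search for the most likely crossing time and no incomplete gamma inequality. The same bound gives a simple truncation rule and, for fixed $b$, bounded relative error under the many sources scaling.

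## 1 Introduction

Overflow in a discrete time queue with Gaussian input is a union of infinitely many rare events, one for each time. A natural way to simulate it is to choose one of these events and force it to occur. The cost of doing so is governed by the factor by which the union bound overestimates the overflow probability. This paper gives a direct estimate of that factor.

**Problem setup.** Let $(X_k:k\ge1)$ be a centered Gaussian sequence with standard deviations $\sigma_k$, and let $\mu_k\ge0$. For $b>0$ put

$$A_k=\{X_k-\mu_k>b\},\qquad T=\inf\{k\ge 1:X_k-\mu_k>b\},\qquad \alpha=\mathbb P(T<\infty).$$

Blanchet and Li (2011) assume that $\sigma_k$ and $\mu_k$ are regularly varying with indices $0<H_\sigma<H_\mu<\infty$. A slowly varying function $\ell$ satisfies $\log \ell(x)/\log x\to0$ (Bingham, Goldie and Teugels (1987), Proposition 1.3.6). Their assumption therefore implies

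$$\sigma_k=k^{H_\sigma+o(1)},\qquad \mu_k=k^{H_\mu+o(1)}\quad\text{as }k\to\infty,\qquad 0<H_\sigma<H_\mu<\infty. \tag{1}$$

Only (1) is used below. The regime $b\to\infty$ is called the large buffer scaling.

**Asymptotics.** Logarithmic approximations for such probabilities can be found in Duffield and O'Connell (1995) and Dębicki (1999). Exact asymptotics, such as those of Dieker (2005) in continuous time, require hypotheses on the correlations. We need none of these results. Our only lower bound on $\alpha$ is $\alpha\ge\mathbb P(A_k)$.

**Simulation.** Sampling a union by conditioning on a randomly chosen member goes back at least to Karp and Luby (1983). Adler, Blanchet and Liu (2012) developed the method for Gaussian fields, and Owen, Maximov and Chertkov (2019) give general variance bounds and further history. TBS is the variant, due to Blanchet and Li, in which the path is stopped at $T$.

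Their analysis is the closest earlier work, and we know of no other proof of their main theorem (their Theorem 1; numbering and comparisons refer to their manuscript of May 4, 2010). They deduce it from a truncation theorem, in the spirit of Dieker and Mandjes (2006). They enclose $(b+\mu_k)/\sigma_k$ between two envelopes and minimize the upper one, with a case distinction and a rounding correction. They then control late times through two-sided Gaussian tail estimates and an incomplete gamma inequality of Alzer (1997), and tune a horizon to match. Our proof replaces these steps by one inequality, Lemma 1, which treats early and late times alike.

**Contributions.** Under (1) we obtain the following.

i) We give a short proof of the main theorem of Blanchet and Li at full strength (Theorem 1). The entire argument consists of (2)–(4), Lemma 1 and one summation. An example shows that the exponent $1/H_\mu$ for the acceptance ratio cannot be lowered.

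ii) We show that the same bounds hold uniformly over truncation horizons, and give a simple horizon with relative bias below $\varepsilon$ (Theorem 2).

iii) For fixed $b$ and a growing number of sources, we deduce bounded relative error, with or without truncation (Theorem 3).

**Outline, notation and organization.** We write $\varphi$ for the standard Gaussian density and $\Psi(x)=\int_x^\infty\varphi(u)\,du$. Suppressing the dependence on $b$, we set

$$\gamma=H_\mu-H_\sigma,\qquad g_k=\frac{b+\mu_k}{\sigma_k},\qquad p_k=\mathbb P(A_k)=\Psi(g_k),\qquad S=\sum_{k\ge1}p_k .$$

If $\sigma_k=0$, then $g_k=\infty$ and $p_k=0$.

Section 2 recalls the sampler and states the main theorem. Section 3 proves it and treats truncation. Section 4 concerns many sources. Section 5, on which nothing else depends, checks the particular horizon chosen by Blanchet and Li.

## 2 Target Bridge Sampling and Its Acceptance Ratio

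The construction and the likelihood ratio below are those of Blanchet and Li. They require only $0<S<\infty$, which we verify in the proof of Theorem 1.

**Target and bridge sampling.** Choose an index $j$ with probability $p_j/S$. Draw $X_j$ conditionally on $A_j$, and then draw $X_1,\dots,X_{j-1}$ from their conditional law given $X_j$. Now $T\le j$, and we keep $(X_1,\dots,X_T)$. Call the resulting law $\mathbb Q$.

Let $\mathcal F_k=\sigma(X_1,\dots,X_k)$ and $D_k=\sum_{j\ge k}\mathbb P(A_j\mid\mathcal F_k)$. This sum is almost surely finite, since its mean is at most $S$. An event $B\in\mathcal F_k$ contained in $\{T=k\}$ is disjoint from $A_1,\dots,A_{k-1}$, so

$$\mathbb Q(B)=\sum_{j\ge k}\frac{\mathbb P(B\cap A_j)}{S}=\frac{\mathbb E[D_k;B]}{S}. \tag{2}$$

The TBS estimator is $L=S/D_T$. By (2), summed over the values of $T$,

$$\mathbb E^{\mathbb Q}[L;B]=\mathbb P(B\cap\{T<\infty\}),\qquad B\in\mathcal F_T. \tag{3}$$

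The first term of $D_T$ equals $1$, so $L\le S$. Hence

$$\mathbb E^{\mathbb Q}L=\alpha,\qquad \frac{\operatorname{Var}^{\mathbb Q}(L)}{\alpha^2}\le\frac{S\,\mathbb E^{\mathbb Q}L-\alpha^2}{\alpha^2}=\frac S\alpha-1. \tag{4}$$

For the sampler that is not stopped at $T$, this variance bound appears in Theorem 1 of Owen, Maximov and Chertkov (2019).

**Exact sampling.** Draw an independent uniform variable $U$ on $[0,1]$ and accept the path if $US\le L$. (This inequality is printed in reverse in the 2010 manuscript.) By (3), acceptance has probability $\alpha/S$, and an accepted path has law $\mathbb P(\cdot\mid T<\infty)$. The number of proposals is therefore geometric with mean $S/\alpha$, which is called the acceptance ratio.

**A test case: perfect correlation.** The following example shows how large this ratio can be. Fix $\theta\in(0,1)$ and let $v_k=\lfloor k^\theta\rfloor^{1/\theta}$. Take $\sigma_k=v_k^{H_\sigma}$, $\mu_k=v_k^{H_\mu}$ and $X_k=\sigma_kZ$, where $Z$ is a single standard Gaussian variable. Both sequences are regularly varying because $v_k\sim k$, and $\alpha=\max_kp_k$.

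The function $(b+u^{H_\mu})/u^{H_\sigma}$ decreases up to $u_b=(H_\sigma b/\gamma)^{1/H_\mu}$ and increases afterwards. For large $b$, then, $p_k$ is maximal on a block $\{k:\lfloor k^\theta\rfloor=j\}$ with $|j-u_b^\theta|\le1$. This block has $(1+o(1))\,u_b^{1-\theta}/\theta$ elements, so $S/\alpha$ is at least a positive constant times $b^{(1-\theta)/H_\mu}$. Since $\theta$ is arbitrary, no exponent below $1/H_\mu$ bounds the acceptance ratio throughout the regularly varying class.

**Main result of the section.** The matching upper bound holds for every correlation structure.

**Theorem 1.** *Suppose that $\sigma_k$ and $\mu_k$ are regularly varying with indices $0<H_\sigma<H_\mu<\infty$ or, more generally, that (1) holds. Then $0<S<\infty$ and $\mathbb E^{\mathbb Q}L=\alpha$ for every $b>0$. Moreover, for every $\xi>0$,*

$$\frac{\operatorname{Var}^{\mathbb Q}(L)}{\alpha^2}\le\frac S\alpha=o\big(b^{1/H_\mu+\xi}\big)\qquad\text{as }b\to\infty.$$

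This contains Theorem 1 of Blanchet and Li, which has the same bound for $S/\alpha$ and the weaker bound $o(b^{2/H_\mu+2\xi})$ for the relative variance. The better variance exponent comes from (4). The proof is given in the next section.

## 3 Large Buffer Scaling With and Without Truncation

The following lemma compares each marginal probability with $\alpha$. It does not require (1).

**Lemma 1.** *Let $q>0$, and let $G$ be a real number with $G\ge\sqrt q$ and $G\ge g_m$ for some index $m$. Then*

$$p_k\le\Big(\frac G{g_k}\Big)^q\alpha\qquad\text{for all }k\ge1.$$

The monotonicity behind it is standard. It says that the generalized failure rate $x\varphi(x)/\Psi(x)$ is eventually at least $q$; see Lariviere (2006) for this notion.

The lemma also covers the version of the sampler that one implements, which stops all sums at a finite horizon $t$. This is just TBS applied to the sequence $X_k\mathbf 1\{k\le t\}$. We denote the corresponding objects by $\alpha_t=\mathbb P(T\le t)$, $S_t$, $L_t$ and $\mathbb Q_t$. If $\alpha_t>0$, then (2)–(4) apply to them. Thus $L_t$ is unbiased for $\alpha_t$, and a sample from $\mathbb P(\cdot\mid T\le t)$ takes a geometric number of proposals with mean $S_t/\alpha_t$.

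To choose a horizon, fix $\kappa\in(0,\gamma)$. By (1) there is an integer $M\ge 1$ such that $\mu_k\ge k^\kappa\sigma_k$, and hence $g_k\ge k^\kappa$, for all $k\ge M$. Let $g_*=\min_kg_k$. For $\varepsilon\in(0,1)$ put

$$G_\varepsilon=g_*+1+\frac2\kappa+\sqrt{2\log(1/\varepsilon)},\qquad t_\varepsilon=\max\big\{M,\ \lceil(eG_\varepsilon)^{1/\kappa}\rceil\big\}. \tag{5}$$

**Theorem 2.** *Assume (1) and let $\xi>0$.*

*(a) Uniformly over horizons $t$ with $\alpha_t>0$,*

$$\frac{\operatorname{Var}^{\mathbb Q_t}(L_t)}{\alpha_t^2}\le\frac{S_t}{\alpha_t}=o\big(b^{1/H_\mu+\xi}\big)\qquad\text{as }b\to\infty.$$

*(b) For all $b>0$, $\varepsilon\in(0,1)$ and $t\ge t_\varepsilon$, the relative bias satisfies $0\le1-\alpha_t/\alpha<\varepsilon$. If $\kappa$ is close enough to $\gamma$, depending on $\xi$, then uniformly in $b\ge1$ and $\varepsilon\in(0,1)$,*

$$t_\varepsilon=O\Big(b^{1/H_\mu+\xi}+\big(\log(1/\varepsilon)\big)^{1/(2\gamma)+\xi}\Big).$$

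We now give the proofs, beginning with the lemma.

*Proof of Lemma 1.* If $g_k\le G$, the claim follows from $p_k\le\alpha$. Suppose that $g_k>G$. Since $x\Psi(x)\le\int_x^\infty u\varphi(u)\,du=\varphi(x)$, we have for $x\ge\sqrt q$

$$\big(x^q\Psi(x)\big)'=x^{q-1}\big(q\Psi(x)-x\varphi(x)\big)\le x^{q-1}(q-x^2)\Psi(x)\le0.$$

Therefore $p_k=\Psi(g_k)\le(G/g_k)^q\,\Psi(G)$, and $\Psi(G)\le p_m\le\alpha$. ∎

*Proof of Theorem 1.* Fix $q$ with $1<q\gamma<1+\xi H_\mu$. For each $b>0$, the terms $g_k^{-q}=k^{-q\gamma+o(1)}$ are summable and eventually positive. Lemma 1, with any large $G$, then gives $0<S<\infty$, so (4) holds.

Take $m=\lceil b^{1/H_\mu}\rceil$. By (1), $b+\mu_m=b^{1+o(1)}$ and $\sigma_m=b^{H_\sigma/H_\mu+o(1)}$, so $g_m=b^{\gamma/H_\mu+o(1)}\to\infty$. For large $b$ we may thus apply Lemma 1 with $G=g_m$ and sum over $k$:

$$\frac S\alpha\le g_m^{\,q}\sum_{k\ge1}\Big(\frac{\sigma_k}{1+\mu_k}\Big)^q=b^{q\gamma/H_\mu+o(1)}=o\big(b^{1/H_\mu+\xi}\big). \tag{6}$$

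Here the series converges and does not depend on $b$. ∎

*Proof of Theorem 2.* (a) Keep $m=\lceil b^{1/H_\mu}\rceil$. If $t<m$, then $S_t/\alpha_t\le t<m$, because $p_k\le\alpha_t$ for $k\le t$. If $t\ge m$, truncation leaves $g_m$ unchanged and only removes terms from the series in (6). The same bound then holds for $S_t/\alpha_t$. The variance bound is (4).

(b) Apply Lemma 1 with $G=G_\varepsilon$ and $q=G^2$, and note that $\kappa q>2$. Let $s=(eG)^{1/\kappa}\le t$. Then

$$0\le1-\frac{\alpha_t}\alpha\le\sum_{k>t}\frac{p_k}\alpha\le\int_s^\infty\Big(\frac G{u^\kappa}\Big)^qdu=\frac{s\,e^{-G^2}}{\kappa q-1}\le e^{G/\kappa-G^2}\le e^{-G^2/2}<\varepsilon, \tag{7}$$

where we used $eG\le e^G$ and $G\ge2/\kappa$. The size of $t_\varepsilon$ follows from (5) and $g_*\le g_m=b^{\gamma/H_\mu+o(1)}$. ∎

## 4 The Many Sources Regime

Now add $n$ independent copies of $(X_k-\mu_k)$ and raise the level to $nb$. This replaces every $g_k$ by $\sqrt n\,g_k$. Lemma 1 involves only the ratio $G/g_k$, so its bound survives the scaling.

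**Theorem 3.** *Assume (1), and fix $b>0$ and $\varepsilon\in(0,1)$. For the problem with $n$ sources, the relative variance and the acceptance ratio of TBS are bounded uniformly in $n\ge1$. If TBS is truncated at the single source horizon $t_\varepsilon$, both are at most $t_\varepsilon$, and the relative bias is less than $\varepsilon$.*

*Proof.* Let $G=G_\varepsilon$ and $q=G^2$, and mark the quantities for $n$ sources by a superscript. Lemma 1, with $\sqrt n\,G$ in place of $G$, gives

$$p_k^{(n)}/\alpha^{(n)}\le(G/g_k)^q.$$

The right side does not depend on $n$, and it is summable because $\kappa q>2$. Together with (4), this proves the first claim. It also shows that (7) holds unchanged. Finally, $S_t^{(n)}\le t\,\alpha_t^{(n)}$ for every $t$, and (4) applies again. ∎

## 5 The Original Truncation Horizon

Theorem 2 of Blanchet and Li concerns a particular horizon $t^+$. Its assertions about the variance and the number of proposals are cases of Theorem 2(a). For completeness we also check its assertion about the bias. The constants in $t^+$ come from Alzer's inequality, so this check follows their computation, and we claim no novelty for it.

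Fix $0<\delta<\min\{\gamma/2,H_\sigma\}$. Choose an integer $M\ge1$ such that $\mu_k/k^{H_\mu}$ and $\sigma_k/k^{H_\sigma}$ lie in $[k^{-\delta},k^\delta]$ for all $k\ge M$. Put

$$\kappa=\gamma-2\delta,\qquad r=\gamma+2\delta,\qquad a=H_\sigma-\delta,\qquad z=(ab/r)^{1/(a+r)},$$

$$\eta=\max\{1,1/(2\kappa)\},\qquad\lambda=\Gamma(1+\eta),\qquad K=2^{\eta-1}\lambda/\kappa.$$

Let $h=bM^{-a}+M^r$ if $z<M$, and $h=bz^{-a}+(2z)^r$ otherwise. In both cases $h>M^r\ge1$. In this notation their horizon is

$$t^+=\big\lceil\lambda(h+\Lambda/h)^{1/\kappa}\big\rceil,\qquad \Lambda=\big|\log\big(\varepsilon(1-h^{-2})/K\big)\big|.$$

**Proposition 1.** *Under (1), $0\le1-\alpha_{t^+}/\alpha<\varepsilon$ for all $b>0$ and $\varepsilon\in(0,1)$.*

*Proof.* We first prove the form of Alzer's inequality that is needed: for $t\ge1$,

$$\int_t^\infty e^{-u^{2\kappa}/2}\,du\le Ke^{-y},\qquad y=\tfrac12(t/\lambda)^{2\kappa}. \tag{8}$$

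If $\kappa\ge1/2$, multiply the integrand by $u^{2\kappa-1}\ge1$ and integrate. Otherwise, substitute $u=\lambda(2v)^\eta$. The integral becomes $K\int_y^\infty f$, where $f(v)=v^{\eta-1}e^{-cv}$ and $c=\lambda^{1/\eta}$. Both $f$ and $\tilde f(v)=(1-e^{-v})^{\eta-1}e^{-v}$ have integral $1/\eta$ over $(0,\infty)$. Their ratio

$$\frac{\tilde f(v)}{f(v)}=e^{(c-1)v}\Big(\int_0^1e^{-vw}\,dw\Big)^{\eta-1}$$

is log-convex and tends to $1$ at $0$. Thus $\tilde f\le f$ on an initial interval and $\tilde f>f$ beyond it. It follows that $\int_y^\infty f\le\int_y^\infty\tilde f\le e^{-y}$, which proves (8).

For $k\ge M$ we have $k^\kappa\le g_k\le bk^{-a}+k^r$. Taking $k=\max\{M,\lceil z\rceil\}$ shows that $g_*\le h$, so $\Psi(h)\le\alpha$. Also $t^+\ge h^{1/\kappa}\ge M$. The inequality $x\Psi(x)\le\varphi(x)$ shows that $e^{x^2/2}\Psi(x)$ is nonincreasing. Hence $p_k\le\alpha\,e^{(h^2-k^{2\kappa})/2}$ for $k>t^+$. Summing and applying (8),

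$$0\le 1-\frac{\alpha_{t^+}}\alpha\le Ke^{h^2/2-(h+\Lambda/h)^2/2}\le Ke^{-\Lambda}\le\varepsilon(1-h^{-2})<\varepsilon.\qquad∎$$
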